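# Exponential Lower Bounds for Generalized Shape Expansion-Based Motion Planning with One Convex Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Shape Expansion (GSE) planner and its variant GSE$^\star$ are probabilistically complete in every dimension $d$. We show that this guarantee cannot be made polynomial in $d$, even with one convex obstacle and on problems that collision checking solves with a bounded number of samples. We first study the $d$-dimensional promenade problem, with start and goal suitably placed very near opposite faces. For a fixed large size parameter $\alpha$ and $d\to\infty$, GSE needs
$$\exp\Big[\frac{2d}{\alpha}\Big(1-(1+o_{\alpha\to\infty}(1))\frac{\log\log\alpha}{\log\alpha}\Big)\Big]$$
iterations with high probability. For a cylindrical obstacle and a random query, an exponential bound survives every choice of parent, step length and safe star-shaped region computed from the same obstacle data, provided each iteration places its vertices between one parent and a uniform sample. For a central coordinate flat of codimension $\lfloor\beta d\rfloor$ and a random query, the iteration count of GSE drops from exponential to one at $\beta\approx0.5147$. With a suitably placed goal, a single line segment makes both GSE and GSE$^\star$ exponentially slow.

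## I. Introduction

Sampling-based planners are widely used for systems with many degrees of freedom. One explanation is that the number of samples needed by a Probabilistic Roadmap (PRM) [2] can be bounded in terms of visibility, without explicit reference to the dimension [3].

Several planners avoid collision checks by attaching a safe region to each vertex. Spherical expansion [4] and safe bubble covers [5] use the largest free ball. The Generalized Shape Expansion (GSE) of Zinage and Ghosh [6] enlarges this ball by the directions that miss a circular cone around each obstacle. Ramkumar, Zinage and Ghosh proved its probabilistic completeness [7]. In [1], they extended it to dimension $d$ and introduced GSE$^\star$. They also used the planar promenade problem of Nechushtan, Raveh and Halperin [8] to argue that the first path found by GSE takes the longer route with positive probability. Their conclusion credits the shapes with greatly reducing the number of iterations needed to find a path.

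We ask how much of this advantage can survive as $d$ grows. The closest lower bound known to us is that of Tsao, Solovey and Pavone [9]. They show that a PRM sample set serving all problems of a given small clearance must be at least exponentially large in $d$. Their obstacle is nonconvex and is chosen after the samples. Our obstacles are convex and fixed in advance, and PRM with an unrestricted connection radius solves our problems with $O(1)$ samples. We know of no earlier lower bound in the dimension that separates GSE from PRM.

We give four examples, each with exponential upper and lower bounds for GSE.

1. For the promenade problem with the queries in (2), we determine the first two terms of the exponent for large $\alpha$. The first path is then longer than optimal by a factor $\Omega(\sqrt d)$, with probability tending to one (Theorem 1).
2. For a central coordinate flat and a random query, we locate the threshold between one iteration and exponentially many (Theorem 2).
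3. For a cylinder and a random query, the lower bound holds for the whole class of planners in Definition 2 (Theorem 3).
4. For a chosen goal, a one-dimensional obstacle suffices (Theorem 4).

The results are asymptotic in $d$ and do not conflict with the experiments of [1] in dimensions two and three. Our general upper bound adapts the ball-chain argument of Kleinbort et al. [10]. We also use the tendency of points near the mean to be the nearest neighbour of most other points, known as hubness [11].

Section II states the problem. Section III analyses GSE, Section IV treats GSE$^\star$ and other modifications, and Section V concludes.

## II. Problem Description

### A. Path Planning Problem

The configuration space is $\mathbb X=[-\frac12,\frac12]^d$. It contains one compact convex obstacle $K$, and $\mathbb X_{\rm free}=\mathbb X\setminus K$. A query is a pair $X_{\rm init},X_{\rm goal}\in\mathbb X_{\rm free}$. Cost is Euclidean length, and $c^\star$ is its infimum over feasible paths. We write $X[l]$ for the $l$th coordinate of $X$.

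The samples $Z_1,Z_2,\dots$ are independent and uniform on $\mathbb X_{\rm free}$. In a *random query*, $Z_{-1}=X_{\rm init}$ and $Z_0=X_{\rm goal}$ are two further such points.

### B. Probabilistic Conventions

An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-cd}$ for all large $d$. The positive constants $c,C$ may depend on the fixed parameters of an example, but not on $d$. We always take $d$ large in terms of those parameters.

All our obstacles have volume at most $1/2$. An event concerning two samples is therefore at most four times as likely as for uniform points of $\mathbb X$. A sample falls in a free set with probability at least the volume of that set.

We use Hoeffding's inequality [12]: a sum of $n$ independent variables in $[-1,1]$ deviates from its mean by $\tau n$ or more with probability at most $2e^{-\tau^2n/2}$.

### C. Problem Statement

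Let $T$ be the first iteration after which the planner's graph connects $X_{\rm init}$ to $X_{\rm goal}$. Let $Y_T$ be the length of the shortest such connection at that time. We seek the growth of $T$ with $d$.

## III. Generalized Shape Expansion (GSE) Algorithm

### A. Description of the Algorithm

For a free point $X$, let $r_X$ be the vector from $X$ to its nearest point of $K$, and put $\rho_X=\|r_X\|$. Let $\theta_X$ be the largest angle between $r_X$ and $Q-X$ over $Q\in K$. Convexity gives $\langle Q-X,r_X\rangle\ge\rho_X^2$ on $K$, so $\theta_X<\pi/2$. For one obstacle, the shape of [1, Algorithm 2] is
$$\mathcal S_X=\{P\in\mathbb X:\ \|P-X\|\le\rho_X\ \text{ or }\ \angle(P-X,r_X)\ge\theta_X\}.$$
It is star-shaped about $X$ and misses the interior of $K$. Call $X,Y$ *linkable* if $\mathcal S_X\cap\mathcal S_Y\cap[X,Y]\neq\emptyset$. In that case $[X,Y]\subset\mathcal S_X\cup\mathcal S_Y$.

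GSE [1, Algorithm 1] starts with the two query points and no edges. Iteration $j$ proceeds as follows.

1. The vertex $X$ nearest to $Z_j$ is chosen as the *parent*.
2. If $Z_j\in\mathcal S_X$, then $X_{\rm new}=Z_j$. Otherwise the sample is *steered*, and $X_{\rm new}=X+\rho_X(Z_j-X)/\|Z_j-X\|$.
3. $X_{\rm new}$ is joined to every earlier vertex with which it is linkable.
4. $X_{\rm new}$ and $Z_j$ become vertices.

The prose of [1] inserts only $X_{\rm new}$ in the last step. Our proofs apply to both versions.

To cover other shapes as well, we isolate the region that the data $(r_X,\theta_X)$ cannot certify.

**Definition 1.** The *shadow* of $X$ is
$$\mathcal W_X=\{P\in\mathbb X:\ \angle(P-X,r_X)<\theta_X,\ \langle P-X,r_X\rangle>\rho_X^2\}.$$
A shape at $X$ is *admissible* if it is star-shaped about $X$ and misses $\mathcal W_X$.

The shape $\mathcal S_X$ is admissible. Replacing the two strict inequalities by weak ones gives a convex obstacle that contains $K$ and has the same $r_X$ and $\theta_X$. Hence every star-shaped region that is computed from $(X,r_X,\theta_X)$, and is safe for all convex obstacles, is admissible.

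Put
$$R_X=\max\{\|Q-X\|:\ Q\in K,\ \langle Q-X,r_X\rangle=\rho_X^2\}.$$

**Lemma 1.** *Let $X,Y$ be free points. In each part, assume that the hypothesis also holds with $X$ and $Y$ exchanged.*

*(i) If*
$$\langle Y-X,r_X\rangle>\rho_X^2\,\|Y-X\|/R_X,\tag{1}$$
*then $X,Y$ are linkable exactly when $\rho_X+\rho_Y\ge\|X-Y\|$.*

*(ii) If $\|Y-X\|\le2R_X$ and $\langle Y-X,r_X\rangle>2\rho_X^2$, then $X,Y$ are not linkable for any admissible shapes.*

*Proof.* The point attaining $R_X$ shows that $\cos\theta_X\le\rho_X/R_X$. Thus (1) alone implies $\angle(Y-X,r_X)<\theta_X$, so along $[X,Y]$ the shape $\mathcal S_X$ agrees with the closed ball of radius $\rho_X$. This gives (i).

The hypothesis of (ii) implies (1) and puts the midpoint of $[X,Y]$ in both shadows. By star-shapedness, each shape stops short of the midpoint. ∎

### B. An Upper Bound on the Number of Iterations

**Lemma 2.** *Fix $\delta\in(0,1)$. Suppose that, after a given iteration, there are vertices $A,B$ with $\operatorname{dist}([A,B],K)\ge\delta\sqrt d$. Then w.h.p. they are connected within $(16/\delta)^d$ further iterations.*

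*Proof.* Put $s=\delta\sqrt d/8$ and $M=\lceil8/\delta\rceil$. Take equally spaced points $A=P_0,\dots,P_M=B$, and let $\mathcal B_i$ be the closed ball of radius $s$ about $P_i$. It contains the free cube $P_i+(\delta/8)(\mathbb X-P_i)$, of volume $(\delta/8)^d$.

Suppose a vertex $V\in\mathcal B_i$ is connected to $A$, and a sample $Z$ falls in $\mathcal B_{i+1}$. Its parent $X$ satisfies $\|Z-X\|\le\|Z-V\|\le3s$. Thus $X$ is within $4s$ of $P_{i+1}$, so $\rho_X\ge4s$ and $Z$ is not steered. Since $\rho_Z\ge7s$, the sample is joined to $V$, and also to $B$ if $i+1=M$.

The expected total wait is at most $M(8/\delta)^d$. Markov's inequality completes the proof. ∎

### C. Analysis of the Promenade Problem

#### 1) The problem in dimension $d$

The promenade problem places a square of side $\alpha\ge2$ centrally in a square of side $\alpha+2$. After rescaling, its $d$-dimensional version is
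$$K=[-b,b]^d,\qquad w=\frac1{\alpha+2},\qquad b=\frac12-w\ge\frac14\ge w.$$
As in [1], the query points are mirror images just outside opposite faces. We take
$$\begin{gathered}X_{\rm init}=(-b-\epsilon,v),\qquad X_{\rm goal}=(b+\epsilon,v),\\ 0<\epsilon\le d^{-2},\qquad \|v\|_\infty\le\tfrac15,\qquad\|v\|^2\ge\tfrac d{100}.\end{gathered}\tag{2}$$
For example, $v=(\frac15,\dots,\frac15)\in\mathbb R^{d-1}$ is allowed. The analysis has two parts. We show that steered points remain near the query points, and then estimate the wait for two linkable samples.

#### 2) Location of the steered vertices

Put $u=(0,v)$. Call $Z_1,\dots,Z_N$ *regular* if the following hold for all $i\ne j$ and $t\le N$.

- **(R1)** The numbers $\|Z_i\|^2-d/12$, $\langle Z_i,Z_j\rangle$ and $\langle Z_i,u\rangle$ have absolute value at most $d/1000$.
- **(R2)** $\sum_{l:\,|Z_i[l]|\le1/4}(\frac14+|Z_i[l]|)^2\ge d/16$.
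- **(R3)** Each of the intervals $\pm[\frac1{10},\frac15]$ contains at least $t/20-d$ of $Z_1[1],\dots,Z_t[1]$.

For a uniform point of $\mathbb X$, the sum in (R2) has mean $7d/96$. Condition (R3) is trivial for $t\le20d$, and a sample hits either given interval with probability at least $0.1-\operatorname{vol}K\ge0.09$. Hoeffding's inequality and a union bound give an absolute constant $c_0>0$, independent of $\alpha$, such that the first $N\le e^{c_0d}$ samples are regular w.h.p.

**Lemma 3.** *For regular samples, the following hold during the first $N$ iterations.*

*(i) The steered points form two chains, rooted at $X_{\rm init}$ and $X_{\rm goal}$. Each chain point is within $30/d$ of its root and has clearance in $(0,\epsilon]$.*

*(ii) Every sample with $Z[1]\le-b-\epsilon$ is unsteered and is joined to $X_{\rm init}$. The symmetric statement holds for $X_{\rm goal}$.*

*(iii) Every path between the query points uses an edge between two samples.*

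*Proof.* We prove (i) by induction, counting the roots as chain points. Consider iteration $j$. All existing chain points lie within distance $1$ of $u$. By (R1),
$$0.09d\le\|Z_j-u\|^2\le0.127d,\qquad\|Z_j-Z_i\|^2\ge0.162d\quad(i<j).\tag{3}$$
The parent is therefore a chain point.

If $X'=X+\lambda(Z_i-X)$ follows $X$ in a chain, then
$$\|Z_j-X'\|^2-\|Z_j-X\|^2=\lambda\big(\rho_X\|Z_i-X\|-2\langle Z_j-X,Z_i-X\rangle\big).$$
This is negative, since the inner product is at least $0.007d-O(\sqrt d)$ by (R1). So the parent is the last point of a chain. The squared distances from $Z_j$ to the last left and right chain points differ by $4(b+\epsilon)Z_j[1]+O(d^{-1/2})$. Hence $Z_j[1]\le-1/10$ selects the left chain, and $Z_j[1]\ge1/10$ selects the right one.

Suppose the parent $X$ is on the left and has clearance $h$. Then $r_X=(h,0,\dots,0)$ and $R_X\ge b\sqrt{d-1}\ge\sqrt d/5$. A steering step has length $h$ and changes the clearance to $h(1-\cos\phi)$, where
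$$\cos\phi=\frac{Z_j[1]-X[1]}{\|Z_j-X\|}\in(0,1).$$
If $Z_j[1]\in[-\frac15,-\frac1{10}]$, then $\langle Z_j-X,r_X\rangle\ge h/20>5h^2$. By (1), steering does occur, and $\cos\phi\ge1/(20\sqrt d)$.

Condition (R3) now bounds the clearance of the last chain point, after any $t<j$ iterations, by $\epsilon\exp(-(t-20d)_+/(400\sqrt d))$. Summing the step lengths bounds the displacement by
$$\epsilon(20d+1+400\sqrt d)\le30/d.$$
The right chain is symmetric, so the induction is complete.

For (ii), the parent $X$ is on the left and $Z[1]\le X[1]$. Thus $\angle(Z-X,r_X)\ge\pi/2$ and $Z\in\mathcal S_X$. The same argument gives $Z\in\mathcal S_{X_{\rm init}}$.

For (iii), some edge of the path joins a vertex with negative first coordinate to one with nonnegative first coordinate. If one end $X$ is a chain point and the other is $Y$, then $X+8\epsilon(Y-X)$ lies in the interior of $K$. Such a pair is not linkable. ∎

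#### 3) Edges between samples

For a point $X$, put $h_l=(|X[l]|-b)_+$ and $\sigma_l=\operatorname{sgn}X[l]$, so that $r_X=-(\sigma_lh_l)_l$. Define
$$\Phi(X,Y)=\langle Y-X,r_X\rangle-2\rho_X^2=\sum_lh_l\,(b-h_l-\sigma_lY[l]).$$

**Lemma 4.** *If the samples are regular and $\Phi(Z_i,Z_j)>0$ for all distinct $i,j\le N$, then $T>N$.*

*Proof.* Let $X=Z_i$. Start from its nearest point of $K$, and change coordinate $l$ to $-\sigma_l/4$ whenever $|X[l]|\le1/4$. The resulting point is allowed in the definition of $R_X$, so $R_X^2\ge d/16$ by (R2). By (R1), $\|Z_i-Z_j\|^2\le d/4$. Lemma 1(ii) excludes every edge between samples, and Lemma 3(iii) applies. ∎

#### 4) Time to the first solution

**Theorem 1.** *Run GSE on the promenade problem with a query satisfying (2).*

*(a) For every fixed $\alpha\ge2$, w.h.p. $e^{cd}\le T\le e^{Cd}$.*

*(b) For every $\kappa>0$ there is $\alpha_0$ such that, for every fixed $\alpha\ge\alpha_0$, w.h.p.*
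$$\left|\frac{\alpha\log T}{2d}-1+\frac{\log\log\alpha}{\log\alpha}\right|\le\kappa\,\frac{\log\log\alpha}{\log\alpha}\qquad\text{and}\qquad Y_T\ge\frac{\sqrt d}6\,c^\star .$$

*(c) If step 3 instead accepts every collision-free segment, then for fixed $\alpha\ge2$ and $t$,*
$$\limsup_{d\to\infty}\mathbb P(T>t)\le2e^{-t/(2\alpha+4)}.$$

*Proof of (a) and (c).* For independent uniform $X,Y\in\mathbb X$, the terms of $\Phi(X,Y)$ are independent, lie in $[-1,1]$, and have mean $bw^2-2w^3/3\ge w^3/3$. Hoeffding's inequality, a union bound and Lemma 4 give $T\ge e^{cd}$.

Except with probability $2(1-w/2)^t$, the first $t$ samples include points $A,B$ with $A[1]\le-b-\epsilon$ and $B[1]\ge b+\epsilon$. For regular samples, Lemma 3(ii) shows that they are unsteered and joined to the respective query points.

W.h.p. every two of the first $d$ samples have at least $w^2d/8$ coordinates in which both exceed $b+w/2$. The segment between them then has distance at least $w^2\sqrt d/6$ from $K$. This proves (c), because the vertices do not depend on the edge test. Taking $t=d$ and applying Lemma 2 completes (a).

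*Proof of (b).* Put
$$m=2wd,\qquad L=\log(1/w),\qquad\ell=(\log L)/L.$$
It suffices to show, for each $\kappa\in(0,\frac14)$ and large $\alpha$, that w.h.p.
$$m\big(1-(1+2\kappa)\ell\big)\le\log T\le m\big(1-(1-2\kappa)\ell\big).\tag{4}$$
We assume $2w<c_0$, so regularity holds throughout this range. Constants in $O(\cdot)$ below do not depend on $\alpha$ or $d$.

*Lower bound.* Let $X,Y$ be independent and uniform in $\mathbb X$, and let $J(X)$ count the coordinates with $h_l\ge w/L$. This is binomial with mean $m(1-1/L)$. For $x\in(0,1)$,
$$\mathbb P(J\le xm)\le x^{-xm}\,\mathbb E x^J\le\exp\big[-m(1-1/L-x\log(e/x))\big].$$
In particular, for $1\le a\le3$,
$$\mathbb P(J\le am/L)\le\exp\big[-m(1-a\ell-O(1/L))\big].\tag{5}$$

Given $X$, the variables $U_l=\frac12-\sigma_lY[l]$ are independent and uniform on $[0,1]$. Put $t_l=h_l/w\in[0,1]$. Since $b-h_l-\sigma_lY[l]\ge U_l-2w$, Markov's inequality gives
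$$\mathbb P(\Phi\le0\mid X)\le\prod_l\mathbb E\,e^{t_l(2-U_l/w)}.$$
By Jensen's inequality, each factor is at most $(e^2w)^{t_l}\le1$. If $t_l\ge1/L$, direct integration bounds it by $e^2wL$. Therefore
$$\mathbb P(\Phi\le0\mid X)\le\exp\big[-J(X)L(1-O(\ell))\big].\tag{6}$$

Take $N=\lfloor e^{m(1-(1+2\kappa)\ell)}\rfloor$. We bound the probability that some ordered pair $X,Y$ of the first $N$ samples has $\Phi\le0$ by splitting into three cases.

- By (5), some sample has $J\le(1+\kappa)m/L$ with probability at most $2e^{-m(\kappa\ell-O(1/L))}$.
- By (5) and (6), pairs with $(1+\kappa)m/L<J(X)\le3m/L$ contribute at most $4N^2e^{-m(2+\kappa-O(\ell))}$.
- By (6), pairs with $J(X)>3m/L$ contribute at most $4N^2e^{-m(3-O(\ell))}$.

Since $N\le e^m$, all three are exponentially small in $d$ when $\alpha$ is large. Lemma 4 gives the lower bound in (4).

*Upper bound.* Now take $N=\lfloor e^{m(1-(1-2\kappa)\ell)}\rfloor$ and $j=\lfloor(1-\kappa)m/L\rfloor\ge1$. Consider the points $A$ such that

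- $A[1]\in[-b-w^2/16,\,-b-w^2/32]$;
- exactly $j$ other coordinates have $h_l\in[w/4,w/2]$;
- all remaining coordinates have $h_l=0$.

They occupy volume
$$\frac{w^2}{32}\binom{d-1}{j}\Big(\frac w2\Big)^j(1-2w)^{d-1-j}\ge\frac{w^2}{32}\Big(\frac L5\Big)^je^{-m(1+2w)}\ge e^{-m(1-(1-\kappa)\ell+O(1/L))}.$$
The product of this volume with $N$ grows exponentially in $d$. Hence w.h.p. such an $A$ occurs among the first $\lfloor N/2\rfloor$ samples.

Given $A$, consider the points $B$ with $B[1]\ge b+w/2$ and $\sigma_lB[l]\ge b+3w/4$ in the $j$ distinguished coordinates. They occupy volume
$$(w/2)(w/4)^j\ge e^{-m(1-\kappa+O(1/L))},$$
so w.h.p. one occurs among the remaining samples. For this pair,
$$\langle B-A,-r_A\rangle\ge-\frac{w^2}{16}+j\,\frac{w^2}{16}\ge0,$$
and thus $B\in\mathcal S_A$. By Lemma 3(ii), the graph contains the path $X_{\rm init},A,B,X_{\rm goal}$. This proves (4).

*Cost.* The first solution visits a sample, by Lemma 3(iii). So (3) gives $Y_T\ge2(0.3\sqrt d-1)\ge\sqrt d/2$. Raising the second coordinate to $1/2$, crossing, and descending shows that $c^\star\le3$. ∎

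**Observation 1.** The exponent in (b) tends to zero as the corridor width $w$ does. In high dimension, narrowing the corridor sufficiently thus makes GSE exponentially faster. To leading order in $1/\alpha$, the exponent is that of $1/\operatorname{vol}K$, the mean wait for a uniform point of the cube to hit the obstacle.

### D. A Sharp Threshold for Flat Obstacles

We turn to random queries. Fix $\beta\in(0,1)$, put $k=\lfloor\beta d\rfloor$, and write $x\in\mathbb R^k$ for the first $k$ coordinates of $X$. Every vertex is a convex combination of query points and samples. The next lemma controls all such combinations at once, however their weights were chosen.

**Lemma 5.** *For each $\tau>0$ there is $c>0$ such that the following holds w.h.p. for a random query. All convex combinations $X=\sum p_iZ_i$ and $Y=\sum q_iZ_i$, over $-1\le i\le e^{cd}$, satisfy*
$$\Big|\frac{12}k\langle x,y\rangle-\langle p,q\rangle\Big|\le\tau,\qquad\Big|\frac{12}d\langle X,Y\rangle-\langle p,q\rangle\Big|\le\tau.$$

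*Proof.* Hoeffding's inequality and a union bound give the claim for all pairs $X=Z_i$, $Y=Z_j$, including $i=j$. Multiply by $p_iq_j$ and sum. ∎

Define
$$G(s)=\frac{1+s}{(1+\sqrt s)^2},\qquad s_1(\beta)=1+\beta-\sqrt{2\beta}\in[\tfrac12,1).$$
The function $G$ decreases on $[0,1]$ from $1$ to $1/2$, and $s_1$ increases on $[\frac12,1]$. Hence $\beta-G(s_1(\beta))$ changes sign exactly once in $(0,1)$, at $\beta_c\approx0.5147$. Also $\beta_c<G(\frac12)<0.52$.

**Theorem 2.** *Let $K=\{X\in\mathbb X:x=0\}$, and run GSE on a random query. W.h.p. the segment between the query points has distance at least $c\sqrt d$ from $K$, and*
$$e^{cd}\le T\le e^{Cd}\quad\text{if }\beta<\beta_c,\qquad\qquad T=1\quad\text{if }\beta>\beta_c.$$

*Proof.* Here $r_X=(-x,0)$ and $\rho_X=\|x\|$. On the query segment $\|p\|^2\ge1/2$, so Lemma 5 gives the clearance. Lemma 2 then gives $T\le e^{Cd}$. Moreover,
$$R_X^2=\|x\|^2+\sum_{l>k}(\tfrac12+|X[l]|)^2\ge\|X\|^2+\frac{d-k}4.$$

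Call $s=\|p\|^2$ the *size* of $X=\sum p_iZ_i$, and measure squared lengths in units of $d/12$. Let $Y$ be a sample or query point that does not occur in this combination. By Lemma 5, up to errors $O(\tau+1/d)$,
$$\begin{gathered}\|X-Y\|^2=1+s,\\ \rho_X^2=\langle Y-X,r_X\rangle=\beta s,\qquad\rho_Y^2=\langle X-Y,r_Y\rangle=\beta,\\ R_X^2\ge s+3(1-\beta),\qquad R_Y^2\ge1+3(1-\beta).\end{gathered}\tag{7}$$
We use only strict inequalities on a compact interval of positive sizes. They survive these errors when $\tau$ is small.

By (7), the clearance balls of $X$ and $Y$ overlap if $\beta>G(s)$ and are disjoint if $\beta<G(s)$. Steering from $X$ towards a fresh sample gives that sample weight $\lambda=\sqrt{\beta s/(1+s)}$. The new point has size
$$F(s)=(1-\lambda)^2s+\lambda^2=s(1+\beta-2\lambda),\qquad F(1)=s_1.$$

Suppose $\beta>\beta_c$. The first point $X_{\rm new}$ has size $1$ or $s_1$. It is joined to its parent, and also to the other query point, since $\beta>G(s_1)>G(1)$. Thus $T=1$.

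Suppose $\beta<\beta_c$. Then $3(1-\beta)>1$, so (7) implies (1) in both directions. Every sample is therefore steered, and Lemma 1(i) decides linkability.

Put $s_*=\beta/(4-\beta)<0.15$. Choose $s_2\in(s_1,1)$ with $\beta<G(s_2)$, and let $I=[s_*/4,s_2]$. For $s<s_*$ we have $s<F(s)<2s_*<s_2$. For $s_*\le s\le1$ we have $s/2\le F(s)\le s$, with equality on the right only at $s_*$. So $F$ maps $I$ into its interior.

By induction, every steered point up to iteration $e^{cd}$ has size in $I$. The first has size $s_1$. Each later sample has squared distance at most $1+s_2<2$ from the steered points, and squared distance $2$ from all other vertices. Its parent is therefore a steered point.

Let $Y$ be the query point that was not the first parent. It occurs in the combination of no steered point. Since $\beta<G(s)$ on $I$, it is linkable with none of them. Every edge has a steered endpoint, so $Y$ remains isolated. ∎

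## IV. GSE$^\star$ and Other Modified Algorithms

### A. The Class of Algorithms

GSE$^\star$ [1, Algorithm 3] keeps steps 1–3. In step 4 it replaces $Z_j$ by a free point of $[X,Z_j]$ within distance $\eta$ of the parent $X$. It joins that point to the vertices in its shape that lie within a connection radius.

This is the verbal description of `Steer` in [1]. The displayed formula there can leave the segment when a step lands inside the obstacle. Theorem 3 uses the verbal description, while Theorem 4 holds for both.

The proof of Lemma 2 applies unchanged to GSE$^\star$. If $\eta\ge\sqrt d$, then GSE$^\star$ has the vertices of GSE, and its extra edges join linkable pairs. Parts (a) and (b) of Theorem 1 therefore hold for it too. To treat every $\eta$, we consider a larger class.

**Definition 2.** An *expansion planner* starts from the two query points. In iteration $j$ it chooses one existing vertex $X$ by any rule and inserts any finite set of free points of $[X,Z_j]$. It may join any two vertices that are linkable for some admissible shapes.

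The class contains GSE, GSE$^\star$, and their versions with balls as shapes. It also permits growing the two sides alternately, or enlarging each shape by the free half-space that convexity provides.

### B. A Lower Bound for All Expansion Planners

**Theorem 3.** *Fix $a\in(\frac12,\frac1{\sqrt2})$. Let $k=\lfloor d/2\rfloor$, $D=\sqrt{k/12}$ and*
$$K=\{X\in\mathbb X:\|x\|\le aD\}.$$
*Then $\operatorname{vol}K\le e^{-cd}$. For a random query, the following hold w.h.p.*

*(a) The segment between the query points has distance at least $c\sqrt d$ from $K$.*

*(b) Every expansion planner has $T\ge e^{cd}$.*

*(c) GSE, and GSE$^\star$ with any given parameters, have $T\le e^{Cd}$.*

*Proof.* The volume bound is Hoeffding's inequality. Apply Lemma 5 with $\tau$ so small that
$$\sqrt{\tfrac12-\tau}>a,\qquad\sqrt{1+\tau}+\tau/a<2a.\tag{8}$$
On the query segment, $\|x\|^2\ge(\frac12-\tau)D^2$. This gives (a), and Lemma 2 gives (c).

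Colour $X_{\rm init}$ red and $X_{\rm goal}$ blue. Give $Z_j$, and the vertices inserted in iteration $j$, the colour of the parent. Every vertex is a convex combination of points $Z_i$ of its own colour. Vertices $X,Y$ of different colours therefore have orthogonal weight vectors. During the first $e^{cd}$ iterations,
$$aD<\|x\|\le\sqrt{1+\tau}\,D,\qquad\langle x,y\rangle\le\tau D^2.$$

Here $\rho_X=\|x\|-aD$ and $r_X=-\rho_X(x/\|x\|,0)$. By (8),
$$\frac{\langle Y-X,r_X\rangle}{\rho_X}=\|x\|-\frac{\langle x,y\rangle}{\|x\|}\ge\|x\|-\frac{\tau D}a>2\rho_X.$$
The last $d-k$ coordinates are unconstrained in $K$, so $R_X^2\ge(d-k)/4\ge d/8$. Also
$$\|X-Y\|\le2\sqrt{(1+\tau)d/12}\le2R_X.$$
The same bounds hold with $X$ and $Y$ exchanged. By Lemma 1(ii), no edge joins the two colours. ∎

**Observation 2.** The restriction on placing vertices is needed. By (a), a bounded number of clearance balls centred on the query segment cover it. A planner that repeatedly steers one side towards the other, as RRT-Connect does [13], lies outside Definition 2.

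### C. A One-Dimensional Obstacle

If $K$ is a point, then $\theta_X=0$, every shape is the whole cube, and $T=1$. One more dimension is enough for an exponential bound. Let $d$ be even, and put $f=(1,1,\dots,1)$ and $g=(1,-1,\dots,1,-1)$.

**Theorem 4.** *Let $K=\{sf+0.05g:|s|\le0.4\}$ and $X_{\rm goal}=0.35f+0.1g$, and let $X_{\rm init}$ be uniform on $\mathbb X_{\rm free}$. Run GSE, or GSE$^\star$ with any $\eta>0$ and any connection radius. W.h.p. the query segment has distance at least $\sqrt d/25$ from $K$, and $e^{cd}\le T\le e^{Cd}$.*

*Proof.* Almost surely, every segment from a vertex to a fresh sample misses $K$, so the two descriptions of `Steer` agree. Measure lengths in units of $\sqrt d$, which makes $f,g$ orthonormal. Write $X=X_{\rm goal}$, and consider the convex set
$$\mathcal C_\tau=\{Y\in\mathbb X:\ |\langle Y,f\rangle|\le\tau,\ |\langle Y,g\rangle|\le\tau,\ \|Y\|\le0.3\}.$$

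For fixed $\tau>0$, Hoeffding's inequality shows that w.h.p. $X_{\rm init}$ and the first $e^{cd}$ samples lie in $\mathcal C_\tau$. The squared distances from these samples to $X_{\rm init}$ and $X$ are within $0.01$ of $1/6$ and $1/12+0.1325$, respectively. Thus $X$ is never a parent, and all other vertices lie in $\mathcal C_\tau$.

For $Y\in\mathcal C_0$ and $t=\|Y\|$, we have $r_X=-0.05g$ and $r_Y=0.05g-Y$. Hence
$$\begin{gathered}\|X-Y\|^2=0.1325+t^2,\\ \rho_X^2=0.0025,\qquad\langle Y-X,r_X\rangle=0.005,\qquad R_X>0.75,\\ \rho_Y^2=0.0025+t^2,\qquad\langle X-Y,r_Y\rangle=0.005+t^2,\qquad R_Y^2=0.1625+t^2.\end{gathered}$$
So (1) holds in both directions, while
$$\|X-Y\|-\rho_Y=\frac{0.13}{\|X-Y\|+\rho_Y}>0.16>\rho_X.$$
These quantities are continuous functions of $(\langle Y,f\rangle,\langle Y,g\rangle,\|Y\|)$ that do not depend on $d$. By compactness, the strict inequalities persist on $\mathcal C_\tau$ for some absolute $\tau>0$. By Lemma 1(i), the goal remains isolated.

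Finally, the squared distance from $(1-\lambda)X+\lambda X_{\rm init}$ to the line through $K$ is w.h.p. within any fixed tolerance of $(0.05-0.1\lambda)^2+\lambda^2/12$, uniformly in $\lambda\in[0,1]$. This expression exceeds $0.002>25^{-2}$. The clearance claim follows, and Lemma 2 gives the upper bound. ∎

## V. Conclusion

The completeness guarantees for GSE and GSE$^\star$ cannot be improved to a subexponential bound in the dimension, even for one convex obstacle and a straight solution of clearance $\Omega(\sqrt d)$. For the promenade queries in (2), we found the exponent to second order as $\alpha\to\infty$. Changing the shape, the parent rule or the step length within Definition 2 does not remove the exponential dependence. An improvement must use more obstacle information than $(r_X,\theta_X)$ at the two ends of an edge, or place vertices differently. The exact promenade exponent at fixed $\alpha$, and the behaviour at $\beta=\beta_c$, remain open.
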